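# Tight Size Bounds for Extremal Fitting Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive query (CQ) *fits* a set of labeled examples if it accepts the positive ones and rejects the negative ones. Ten Cate, Dalmau, Funk and Lutz bounded the size of most-general, most-specific and unique fittings, leaving exponential gaps for the most-general ones. We determine the worst-case size for each of these notions, for CQs and tree CQs, up to a constant factor in the topmost exponent. For examples with $n$ facts in total, it is $2^{2^{\Theta(n)}}$ for weakly most-general fittings, and triply exponential in $\Theta(n(\log\log n)^2/\log n)$ for bases of most-general fittings. The upper bounds hold for every fixed schema and arity. The lower bounds hold for one fixed schema and, for most-general CQs, already for Boolean queries on directed graphs. We also show that the existence of a weakly most-general fitting is ExpTime-complete over a fixed schema, even when there are no positive examples and a fitting query is known.

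## 1 Introduction

When a query is inferred from examples, there are usually many correct answers. It is then natural to ask for the extremal ones with respect to containment, since they delimit the others. Ten Cate, Dalmau, Funk and Lutz [5] developed this idea for CQs, unions of CQs (UCQs) and tree CQs. Within a given class of queries:

- a fitting query is *most-specific* if it is contained in all fitting queries, and *unique* if it is equivalent to all of them;
- it is *strongly most-general* if it contains all fitting queries, and *weakly most-general* if no fitting query strictly contains it;
- a *basis* (of most-general fittings) is a finite set of fitting queries such that each fitting query is contained in one of them.

They settled the complexity of the existence and verification problems for CQs and tree CQs. The cost of construction remained open. For weakly most-general CQs and for bases, their upper and lower bounds differ by an exponential, and for most kinds of extremal tree CQs they give no lower bound.

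**Example 1.1.** Let the only positive example be a directed path with $M$ edges, rooted at its first node. Its last node is labeled $\mathsf{End}$, and every node is labeled $A,B,Q_1,Q_2$. A fixed set of negative examples can require that a fitting query admit a homomorphism from a binary tree in which siblings are labeled $A$ and $B$, and each leaf is labeled $\mathsf{End}$ and one of $Q_1,Q_2$. The path itself fits. A basis, however, needs all $2^{2^M}$ such trees of depth $M$.

Our first contribution is to close the gaps. Write $\exp_1(x)=2^x$, $\exp_{i+1}(x)=2^{\exp_i(x)}$, and
$$\lambda(n)=\frac{n(\log\log n)^2}{\log n}.$$
The *worst-case size* of a kind of fitting is the size of the smallest fitting of that kind, maximized over the collections with at most $n$ facts that admit one.

**Theorem 1.2.** *The worst-case sizes are those in the last column of Tables 1 and 2, in the following sense.*

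1. *The upper bounds hold for every fixed schema and arity. (Tree CQs are unary and use only unary and binary relations.)*
2. *The lower bounds hold for unary queries over one fixed schema of unary and binary relations.*
3. *Except for unique fittings, the lower bounds in Table 1 also hold for Boolean CQs over a single binary relation.*

| | Lower bound in [5] | Upper bound in [5] | This paper |
|---|---|---|---|
| Any, most-specific, unique | Exp | Exp | $\exp_1(\Theta(\lambda(n)))$ (Thm 3.1, 3.5) |
| Weakly most-general | Exp | 2Exp | $\exp_2(\Theta(n))$ (Thm 3.3, 3.8) |
| Strongly most-general | Exp | 2Exp | $\exp_2(\Theta(\lambda(n)))$ (Thm 3.4, 3.6) |
| Basis | 2Exp | 3Exp | $\exp_3(\Theta(\lambda(n)))$ (Thm 3.4, 3.6) |

*Table 1. Worst-case sizes for CQs. Here $i$Exp stands for $\exp_i(n^{\Theta(1)})$.*

| | Lower bound in [5] | Upper bound in [5] | This paper |
|---|---|---|---|
| Any | 2Exp | 2Exp | $\exp_2(\Theta(\lambda(n)))$ (Thm 5.1, 5.4) |
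| Most-specific, unique | none | 2Exp | $\exp_2(\Theta(\lambda(n)))$ (Thm 5.1, 5.4) |
| Weakly most-general | 2Exp (implicit) | 2Exp | $\exp_2(\Theta(n))$ (Thm 5.2, 3.8) |
| Strongly most-general | none | 2Exp | $\exp_2(\Theta(\lambda(n)))$ (Thm 5.3, 3.6) |
| Basis | none | 3Exp | $\exp_3(\Theta(\lambda(n)))$ (Thm 5.3, 3.6) |

*Table 2. Worst-case sizes for tree CQs.*

Thus the 2ExpTime and 3ExpTime constructions of [5] cannot be improved by an exponential. The same is true for most-general UCQs (Theorem 4.1). The function $\lambda$ measures how large a direct product of distinct examples can be. Weakly most-general fittings exceed it because negative examples alone can force them to have exponential depth.

Our second contribution concerns the existence problem for weakly most-general fittings. The ExpTime-hardness proof in [5] needs a growing schema and does not apply when a fitting is promised to exist. The extended version of [5] leaves the promise case open and conjectures hardness for a fixed schema. We prove hardness under both restrictions at once, and without positive examples (Theorems 3.8 and 3.9).

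### Related Work

The role of direct products in fitting goes back to [16, 3]. The closest predecessor of our lower bounds is the bound for arbitrary tree CQs in [5], which unfolds a product of prime cycles into a binary tree. Its proof remarks that this tree is weakly most-general. Counting labeled binary trees to obtain a triply exponential bound is familiar from uniform interpolation [13]. The ExpTime-hardness proof of [5] was adapted to Boolean CQs in [6].

We use a variant of the frontier construction of [4, 12] and the duals of regular tree families of Erdős, Pálvölgyi, Tardif and Tardos [8]. We include proofs of the versions needed.

Distributing a computation over many small automata is due to Kozen [10]; see [15] for a recent use with automata of logarithmic size. To reach $\lambda(n)$, our automata must be smaller still. We address them using Barrington's commutator technique [1], on memory that must be restored afterwards, as in catalytic computation [2].

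## 2 Preliminaries

### 2.1 Basic Concepts

Fix a schema and an arity $k$. Constants in asymptotic notation may depend on both.

A *pointed instance* $e$ is a finite set of facts with a $k$-tuple of distinguished values. Its size $|e|$ is its number of facts, and $\mathrm{dom}(e)$ is its set of values. It is a *data example* if every distinguished value occurs in a fact. We identify CQs with data examples. The distinguished values are the *answer variables*, and the others are *existential*.

Homomorphisms preserve facts and the distinguished tuple, and $e\to e'$ means that one exists. A CQ $q$ is contained in $q'$ iff $q'\to q$. It fits a collection $E=(E^+,E^-)$ of data examples if it maps to every member of $E^+$ and to no member of $E^-$. We write $n=\|E\|$ for the total number of facts. The size of a basis is the total size of its members.

A *core* is a pointed instance whose endomorphisms are all automorphisms. A *section* of $\rho\colon p\to q$ is a homomorphism $s\colon q\to p$ with $\rho s=\mathrm{id}$. If $q$ is a core and $q\to p$, then every $\rho\colon p\to q$ has a section.

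A schema is *binary* if its relations are unary or binary. A *role* is a binary relation $R$ or its converse $R^-$. A *tree CQ* is a unary CQ over a binary schema whose incidence multigraph is a tree.

A *component* of a CQ $q$ is a maximal set of facts connected through existential variables, taken with the answer tuple of $q$. The CQ is *c-acyclic* if every cycle of its incidence multigraph contains an answer variable. Each component is then a tree on its facts and existential variables. We root it at a fact, which for a tree CQ is the fact containing the answer variable. Each existential variable $y$ then has one *parent fact* and zero or more *child facts*. The *branch* of a fact consists of that fact and all facts below it, and $q_y$ is the union of the branches of the child facts of $y$.

Throughout, we assume without loss of generality that the positive examples are pairwise non-isomorphic, and $P$ denotes their direct product. Thus $q\to P$ iff $q$ maps to every positive example.

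**Theorem 2.1** ([5, Thm 2.1, Prop 3.11, Thm 3.13, Thm 5.12, Prop 3.15, Thm 3.16]).

1. *The core of a weakly most-general fitting CQ is c-acyclic.*
2. *The existence of a weakly most-general fitting is decidable in ExpTime, for CQs and for tree CQs.*
3. *Suppose that $E$ has a basis of CQs and $P$ is a data example. Then there is a finite set of data examples, each of size $2^{O(\|E^-\|^2\log\|E^-\|\cdot|P|)}$, such that a data example $e$ with $e\to P$ maps to no negative example iff some member of the set maps to $e$.*

### 2.2 Products, Frontiers and Dualities

#### Products

**Lemma 2.2.** $|P|+|\mathrm{dom}(P)|\le 2^{O(\lambda(n))}$.

*Proof.* Up to isomorphism there are $s^{O(s)}$ data examples of size at most $s$. So for a suitable $s_0=\Theta(\log n/\log\log n)$, at most $\sqrt n$ positive examples have size at most $s_0$. Each larger size $s$ satisfies $\log s\le s\,(\log s_0)/s_0$. If $E^+\neq\emptyset$, then $|P|$ is at most the product of the sizes, which is at most
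$$2^{\sqrt n\log s_0+n(\log s_0)/s_0}=2^{O(\lambda(n))}.$$
The empty product has constant size, and $|\mathrm{dom}(P)|=O(|P|+1)$. ∎

This bound can be attained by a path. The proof is in Appendix A.

**Theorem 2.3.** *There is a finite set $\Sigma$ of binary relations such that, for all large $n$, there are instances $I_1,I_2,\dots$ over $\Sigma\cup\{\mathsf{Start},\mathsf{End}\}$ with at most $n$ facts in total and with the following properties.*

1. *Each $I_j$, and hence the product, has exactly one element labeled $\mathsf{Start}$ and exactly one labeled $\mathsf{End}$.*
2. *The connected component of the $\mathsf{Start}$ element in the product is a directed path $\Pi$ from $\mathsf{Start}$ to $\mathsf{End}$, with one binary fact per step, of length $M=2^{\Omega(\lambda(n))}$.*

#### Frontiers

Let $q$ be a c-acyclic CQ. Given a set of *copies* of each variable, a *lift* of a fact replaces each occurrence of a variable by one of its copies. The set $\mathcal F(q)$ consists of the following pointed instances, in which variables not mentioned have a single copy.

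- For each component $C$, an instance $F_C$. Each answer variable $x$ has two copies, $x$ and $x'$, of which $x$ is distinguished. Each existential variable $y$ of $C$ has a copy $y_f$ for every fact $f$ containing $y$. All lifts of facts of $q$ are present except, for each $f\in C$, the lift $f^\flat$ that uses only the copies $x$ and $y_f$.
- For each answer variable $x$ and each partition of its positions in the answer tuple into two non-empty sets, a *splitting*. It has one copy of $x$ for each of the two sets and contains all lifts. There are at most $2^k$ splittings.

Every member of $\mathcal F(q)$ projects homomorphically to $q$.

**Lemma 2.4** (cf. [4]).

1. *If $h\colon p\to q$ has no section, then $p\to F$ for some $F\in\mathcal F(q)$.*
2. *If $q$ is a core, then $q\not\to F$ for all $F\in\mathcal F(q)$.*

*Proof.* (1) If $h$ identifies two answer variables, then $p$ maps to a splitting. Otherwise, $h$ has no section over some component $C$. We lift $h$ to $F_C$ as follows.

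An answer variable of $p$ with image $x$ goes to $x$, and the other preimages of $x$ go to $x'$. Now let $h(v)=y$ be existential in $C$. If $y$ has a child fact $f$ whose branch has no section sending $y$ to $v$, send $v$ to $y_f$. If not, send $v$ to the copy of $y$ for its parent fact.

Suppose that a fact of $p$ is sent to $f^\flat$. This fact and the sections below the child variables of $f$ combine into a section over the branch of $f$. That contradicts the choice made at the parent variable of $f$, or the choice of $C$ if $f$ is the root.

(2) Otherwise the projection has a section $s$. This is impossible for a splitting. For $F_C$, say that $y$ *points to* $f$ if $s(y)=y_f$. Start at any fact of $C$, and as long as a variable of the current fact points to another fact, move there. This walk never backtracks, so it stops at a fact $f$. Then $s(f)=f^\flat$, which is absent. ∎

#### Dualities

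Over a binary schema, *expressions* are built from $\top$, unary relations and nonterminals, using $\wedge$ and $\exists R.$ for roles $R$. An expression without nonterminals denotes a rooted tree in the usual way. A *grammar* is a finite set of productions $X\Rightarrow\varphi$ with a start symbol. Let $\mathcal L(\varphi)$ be the set of trees derivable from $\varphi$, and let $\mathcal L$ be this set for the start symbol. In our grammars, $\mathcal L$ consists of tree CQs.

**Lemma 2.5** (cf. [8]). *For each grammar there are an instance $N$, to which every instance maps, and a set $V$ of elements of $N$, such that:*

1. *a unary data example maps to some $(N,\tau)$ with $\tau\in V$ iff no tree in $\mathcal L$ maps to it;*
2. *an instance maps to the restriction of $N$ to $V$ iff no tree in $\mathcal L$, with its root forgotten, maps to it.*

*Proof.* Consider the finitely many subexpressions of the grammar, including $\top$, the nonterminals and all unary relations. The elements of $N$ are the sets $\tau$ of these that contain $\top$, contain a subexpression $\varphi\wedge\psi$ whenever they contain $\varphi$ and $\psi$, and contain $X$ whenever $X\Rightarrow\varphi$ is a production and $\varphi\in\tau$. Include $A(\tau)$ if $A\in\tau$. Include $R(\tau,\tau')$ if

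- $\varphi\in\tau'$ implies $\exists R.\varphi\in\tau$, for each subexpression $\exists R.\varphi$, and
- $\varphi\in\tau$ implies $\exists R^-.\varphi\in\tau'$, for each subexpression $\exists R^-.\varphi$.

By induction on derivations, if a tree in $\mathcal L(\varphi)$ maps to $(N,\tau)$, then $\varphi\in\tau$. Conversely, for any instance $I$, the map
$$a\mapsto\{\varphi\mid\text{some tree in }\mathcal L(\varphi)\text{ maps to }(I,a)\}$$
is a homomorphism to $N$. Both claims follow if $V$ consists of the elements that occur in a fact and do not contain the start symbol. ∎

We call the examples $(N,\tau)$ with $\tau\in V$ the *duals* of the grammar, and put $\mathcal L_P=\{T\in\mathcal L\mid T\to P\}$.

**Corollary 2.6.** *If $E^-$ is the set of duals, then every tree in $\mathcal L_P$ fits, and every fitting CQ is contained in one of these trees.*

### 2.3 Tree Automata

We consider finite trees in which each inner node has two ordered children and a label from a fixed five-letter alphabet $\Gamma$. An automaton $\mathfrak A$ has an initial state $p_0$, final states, and transitions $(p,\gamma,p_1,p_2)$. It accepts a tree if some top-down run from $p_0$ assigns final states to all leaves. Its size is its number of states and transitions. The following facts are standard.

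**Lemma 2.7.**

1. *It is ExpTime-hard to decide whether $\mathfrak A$ rejects some tree.*
2. *For each $m\geq1$, some automaton of size $O(m)$ rejects at least one tree, and rejects only trees with at least $2^{2^m}$ leaves.*

*Proof.* (1) Universality of nondeterministic tree automata over ranked alphabets is ExpTime-complete [14, 7]. Encode a term $f_j(t_1,\dots,t_r)$ by a right comb. The comb has $j$ nodes labeled $0$ whose left children are leaves, followed by $r$ nodes labeled $1$ whose left children encode $t_1,\dots,t_r$. The trees that are not encodings are accepted by an automaton of polynomial size, so universality transfers to our format.

(2) We use a counter as in [11]. The letters are $\#$ and marked and unmarked bits. Call a word *correct* if:

- it begins with $\#$, then $m$ zeros, then $\#$;
- a bit is marked exactly when it follows $\#$ or a marked $1$;
- for any two positions $m+1$ apart, a $\#$ is repeated, and a bit is followed by a bit whose value differs iff the earlier bit is marked;
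- it ends with a marked $1$ followed by $\#$.

Correct words exist, and each lists all $2^m$ counter values. A word automaton of size $O(m)$ accepts the incorrect words by guessing a violation. Let $\mathfrak A$ guess a root-to-leaf path and run this automaton on it. It rejects exactly the trees in which every such path spells a correct word. ∎

## 3 The Case of Conjunctive Queries

We prove the upper bounds first. The lower bounds are in Section 3.3.

### 3.1 Arbitrary, Most-Specific and Unique Fitting CQs (Upper Bounds)

If some CQ $q$ fits, then $q\to P$, so $P$ fits and is most-specific [16]. Lemma 2.2 therefore gives:

**Theorem 3.1.** *If an arbitrary, most-specific or unique fitting CQ exists, then there is one of size $2^{O(\lambda(n))}$.*

### 3.2 Most-General Fitting CQs (Upper Bounds)

We treat the requirement that answer variables occur in facts by adding negative examples. For $\emptyset\ne\Lambda\subseteq\{1,\dots,k\}$, let $U_\Lambda$ have two elements. One occurs in no fact and is distinguished at the positions in $\Lambda$. The other carries all possible facts and is distinguished at the remaining positions.

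Let $\mathcal N$ consist of $E^-$ and all $U_\Lambda$. A pointed instance is a fitting CQ iff it maps to $P$ and to no member of $\mathcal N$. Put $\nu=\sum_{e\in\mathcal N}|\mathrm{dom}(e)|=O(n)$.

**Lemma 3.2** (cf. [5]). *Let $q$ be a c-acyclic core that is weakly most-general among CQs or among tree CQs. Then $q$ has at most $|\mathcal N|$ components, and each existential variable has at most $\nu$ child facts.*

*Proof.* Deleting a component, or the branch of a child fact, gives a pointed instance to which $q$ does not map. It therefore maps to some $e\in\mathcal N$. Suppose that two components gave the same $e$, or that two child facts of $y$ gave the same $e$ and the same image of $y$. Then the two homomorphisms would combine into one from $q$ to $e$. ∎

#### Weakly most-general fitting CQs

**Theorem 3.3.** *If a weakly most-general fitting CQ exists, then there is one of size $\exp_2(O(n))$.*

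*Proof.* Take one, $q$, of minimum size. It is a core, and it is c-acyclic by Theorem 2.1(1). By Lemma 2.4(2), no $F\in\mathcal F(q)$ fits, so there are homomorphisms $g_F\colon F\to e_F$ with $e_F\in\mathcal N$. Conversely, by Lemma 2.4(1), any c-acyclic fitting CQ with such homomorphisms is weakly most-general.

The instance $F_C$ contains every component other than $C$. Since $q$ maps to no member of $\mathcal N$, different components have different targets $e_{F_C}$. Hence
$$\sum_{F\in\mathcal F(q)}|\mathrm{dom}(e_F)|\le(2^k+1)\nu=O(n).\tag{1}$$

Fix $h\colon q\to P$. The *type* of an existential variable $y$ in a component $C$ consists of:

- (a) the value $h(y)$;
- (b) for each $e\in\mathcal N$, the set of images of $y$ under homomorphisms $q_y\to e$ (all of $\mathrm{dom}(e)$ if $y$ is a leaf and the answer tuple maps to that of $e$);
- (c) for each $F\neq F_C$, the value $g_F(y)$;
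- (d) for $F=F_C$, the value of $g_F$ on the copy of $y$ for its parent fact, and the *set* of values of $g_F$ on the copies for its child facts.

By (1) and Lemma 2.2, there are $2^{O(n)}$ types.

Suppose that $y$ has a proper descendant $y'$ of the same type. Replace $q_y$ by $q_{y'}$, identifying $y'$ with $y$. The result $q'$ is smaller and c-acyclic. By (a), it maps to $P$. By (b), a homomorphism from $q'$ to $e\in\mathcal N$ would yield one from $q$. So $q'$ fits.

The members of $\mathcal F(q')$ correspond to those of $\mathcal F(q)$. For $F\ne F_C$, the map $g_F$ carries over by (c). For $F_C$, keep the old values on all remaining copies. The merged variable has the child copies of $y'$, and its parent copy receives the common value from (d). Lifts of facts below it then have the same images as before.

Now consider a lift of the parent fact $f$ of $y$. If it uses the parent copy of $y$, its image is unchanged. If it uses a child copy of $y'$, then by (d) it has the same image as an old lift using a child copy of $y$. That lift differs from $f^\flat$, so its image is a fact of $e_{F_C}$.

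Hence $q'$ is weakly most-general, contradicting minimality. So every component has depth $2^{O(n)}$, and Lemma 3.2 gives the bound. ∎

#### Bases of most-general fitting CQs

**Theorem 3.4.** *If a basis of CQs exists, then there is one of size $\exp_3(O(\lambda(n)))$ whose members have size $\exp_2(O(\lambda(n)))$. The latter bound also applies to strongly most-general fitting CQs.*

*Proof.* If $P$ is not a data example, the basis is empty. Otherwise, take the set in Theorem 2.1(3) and keep the members that map to $P$. They form a basis, and by Lemma 2.2 they have size at most $s=\exp_2(O(\lambda(n)))$. There are $s^{O(s)}$ such CQs up to isomorphism. A strongly most-general fitting is equivalent to a member of every basis. ∎

### 3.3 Lower Bounds

We work with unary queries over a fixed binary schema containing all relations named below, and we let $I_j$, $\Pi$ and $M$ be as in Theorem 2.3. All statements are for sufficiently large $n$. The collections have size $O(n)$, which suffices for Theorem 1.2 after rescaling $n$.

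**Theorem 3.5.** *Some collection of size $O(n)$ has a unique fitting CQ, and all its fitting CQs have size $2^{\Omega(\lambda(n))}$.*

*Proof.* Let $K$ consist of all facts over a new element $s$ except $\mathsf{Start}(s)$. The positive examples are the $(I_j\cup K,s)$. Their product is equivalent to $q_0=(\Pi\cup K,s)$, since everything outside $\Pi$ can be sent to $s$. The negative examples are:

- for each fact of $K$, the example on two elements, with $s$ distinguished, that contains all facts except this one;
- the example on $\{0,1\}$, with $1$ distinguished, that contains all facts except $\mathsf{Start}(1)$, $\mathsf{End}(0)$ and the facts $R(0,1)$.

Then $q_0$ fits. Let $q$ be any fitting CQ, so that $q\to q_0$. The negative examples of the first kind force all facts of $K$ at the answer variable.

Send the variables reachable from a $\mathsf{Start}$ variable by a directed walk to $0$, and the others to $1$. The answer variable goes to $1$, because $q\to q_0$. This map is not a homomorphism to the last example, so $q$ has a directed walk from $\mathsf{Start}$ to $\mathsf{End}$. Again because $q\to q_0$, this walk is a copy of $\Pi$. Hence $q\equiv q_0$ and $|q|\ge M$. ∎

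**Theorem 3.6.** *The following hold for CQs and for tree CQs, with negative examples that do not depend on $n$.*

1. *Some collection of size $O(n)$ has a strongly most-general fitting, and every such fitting has size $\exp_2(\Omega(\lambda(n)))$.*
2. *Some collection of size $O(n)$ has a basis, and every basis has $\exp_3(\Omega(\lambda(n)))$ members.*

*Proof.* The positive examples are the $I_j$, rooted at $\mathsf{Start}$, with $A,B,Q_1,Q_2$ true everywhere. For (2), the negative examples are the duals of
$$X\Rightarrow \mathsf{End}\wedge Q_1\ \mid\ \mathsf{End}\wedge Q_2\ \mid\ \exists a.(A\wedge X)\wedge\exists a.(B\wedge X)\qquad(a\in\Sigma).$$
The set $\mathcal L_P$ consists of the complete binary trees of depth $M$ whose edges follow the relations of $\Pi$, with any choice of $Q_1$ or $Q_2$ at each leaf. There are $2^{2^M}$ of them.

A homomorphism between two of these trees preserves the sequence of labels $A,B$ leading to each node, so it is an isomorphism. By Corollary 2.6, $\mathcal L_P$ is a basis. Given any other basis and any $T\in\mathcal L_P$, there are a member $q$ of that basis and $T'\in\mathcal L_P$ with $T'\to q\to T$. Then $T'=T$, so $q\equiv T$.

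For (1), omit the production with $Q_2$. Now $\mathcal L_P$ consists of a single tree, which is a core with $2^M$ leaves. ∎

The next proposition shows that negative examples alone can prescribe the set of weakly most-general fittings. Consider the grammar with start symbol $Z$ and productions
$$Z\Rightarrow\exists S.\exists J.X,\qquad X\Rightarrow\mathsf{End}\ \mid\ \exists\gamma.(\exists D_1.X\wedge\exists D_2.X)\qquad(\gamma\in\Gamma).$$
We call its trees *codes*. They correspond bijectively to the trees of Section 2.3. Every code begins with facts $S(x,u_1)$ and $J(u_1,u_2)$. By induction from the root, every homomorphism between codes is an isomorphism, and every endomorphism of a code is the identity.

**Proposition 3.7.** *From an automaton $\mathfrak A$ one can compute in polynomial time a collection $(\emptyset,E^-)$ of size $O(|\mathfrak A|)$ whose weakly most-general fittings are, up to equivalence, exactly the codes of the trees rejected by $\mathfrak A$. This holds for CQs and for tree CQs. One fixed tree CQ fits all these collections.*

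*Proof.* Let $N$ and $V$ be given by Lemma 2.5. The instance $I_{\mathfrak A}$ has as elements the states, the transitions, and a new element $d$. Its facts are $J(d,p_0)$, the facts $\mathsf{End}(p)$ for final states $p$, and
$$\gamma(p,\delta),\quad D_1(\delta,p_1),\quad D_2(\delta,p_2)$$
for each transition $\delta=(p,\gamma,p_1,p_2)$. The negative examples are
$$e_\tau=(N\cup I_{\mathfrak A}\cup\{S(\tau,d)\},\ \tau)\qquad(\tau\in V).$$

A code has only one $S$-fact and does not map to $(N,\tau)$. Therefore:

$(*)$ Every homomorphism from a code to $e_\tau$ sends $u_1$ to $d$ and $u_2$ to $p_0$. Such a homomorphism exists iff $\mathfrak A$ accepts the encoded tree.

Also, since $e_\tau$ contains $(N,\tau)$, every fitting CQ admits a homomorphism from a code. Codes are pairwise incomparable, so the code of a rejected tree is weakly most-general. By $(*)$, any code extended with the fact $\mathsf{End}(u_1)$ fits, whatever $\mathfrak A$ is.

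Now let $q(x)$ be a weakly most-general fitting that is a core, and let $h\colon T\to q$ with $T$ a code. If $T$ encodes a rejected tree, then $q\equiv T$. Suppose instead that it encodes an accepted tree. Put $y=h(u_1)$ and
$$q'=(q\setminus\{S(x,y)\})\ \cup\ T\ \cup\ \{J(y,u_2)\},$$
where $T$ shares only $x$ with $q$. If $q$ is a tree CQ, then so is $q'$. The identity and $h$ together give a homomorphism $\rho\colon q'\to q$.

The query $q'$ fits. Indeed, a homomorphism $q'\to e_\tau$ would send $u_2$ to $p_0$ by $(*)$, and hence $y$ to $d$. It would then also preserve $S(x,y)$, giving $q\to e_\tau$.

As $q$ is weakly most-general, $q\to q'$, so $\rho$ has a section $s$. The only fact of $q'$ above $S(x,y)$ is $S(x,u_1)$. Hence $s(y)=u_1$. In particular, $y$ is existential and is not in the range of $s$.

Let $C$ be the component of $q$ containing $y$. The only fact outside $T$ that contains an existential variable of $T$ is $J(y,u_2)$, and it is not in the image of $s$. Since $s$ sends existential variables to existential variables, it maps $C$ into $T$. By $(*)$, $C$ maps to every $e_\tau$.

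It follows that $q\setminus C$ maps to no $e_\tau$. The variable $x$ occurs in it, because every instance maps to $N$. So $q\setminus C$ is a fitting query, and it is strictly more general than the core $q$. This is a contradiction. ∎

Combining this with Lemma 2.7 and Theorem 2.1(2), and using that codes are cores, we obtain:

**Theorem 3.8.** *The following hold for CQs and for tree CQs, over a fixed schema and without positive examples.*

1. *Some collection of size $O(n)$ has a weakly most-general fitting, and every such fitting has size $\exp_2(\Omega(n))$.*
2. *The existence problem for weakly most-general fittings is ExpTime-complete, even on inputs that one fixed query is promised to fit.*

Appendix B transfers these results to directed graphs.

**Theorem 3.9.** *Theorems 3.6 and 3.8, and the lower bound $2^{\Omega(\lambda(n))}$ for arbitrary and most-specific fittings, hold for Boolean CQs over a single binary relation.*

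## 4 The Case of UCQs

A *most-general* fitting UCQ is one that contains every fitting UCQ. It can be constructed in 2ExpTime when it exists [5]. This is optimal up to the polynomial in the exponent.

**Theorem 4.1.** *Over a fixed schema, for each $d\ge1$ there are two unary negative examples of size $O(d^2)$ such that a most-general fitting UCQ exists and needs at least $2^{2^d}$ disjuncts.*

*Proof.* Let $\mathcal T_i$ consist of the trees of depth at most $i$ in which each inner node has one $D_1$-child and one $D_2$-child, and each leaf has exactly one of the labels $Q_1,Q_2$. Put $\mathcal T_{-1}=\emptyset$.

Let $N$ have an element $\top$ of level $-1$, and elements $(i,1),(i,2)$ of level $i$ for $0\le i\le d$. Only $\top$ is labeled $Q_1$ and $Q_2$. All binary facts are present, except the facts $D_j((i,j),v)$ where $v$ has level less than $i-1$. The negative examples are $N$ rooted at $(d,1)$ and at $(d,2)$.

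By induction on $i$, no tree in $\mathcal T_i$ maps to an element of level at least $i$. Conversely, take any instance. For each element $v$, let $i\le d$ be maximal such that no tree in $\mathcal T_i$ maps to $v$. If $i=-1$, send $v$ to $\top$. Otherwise there is a $j$ such that no tree in $\mathcal T_{i-1}$ maps to a $D_j$-successor of $v$, and we send $v$ to $(i,j)$. This is a homomorphism to $N$.

Thus a CQ fits iff some tree in $\mathcal T_d$ maps to it, and $\bigcup\mathcal T_d$ is most-general. The trees in $\mathcal T_d$ are pairwise incomparable, so every equivalent UCQ has a disjunct equivalent to each of them. ∎

## 5 The Case of Tree CQs

A *simulation* of $e$ in $e'$ is a relation that contains the pair of distinguished values, preserves unary facts, and has the following property: if $a$ is related to $b$, then for every role $R$, each $R$-neighbor of $a$ is related to some $R$-neighbor of $b$. We write $e\preceq e'$ if a simulation exists.

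The *depth-$d$ unraveling* of $e$ is the tree of all walks with at most $d$ steps from the distinguished value. We use three standard facts (see [5, Section 5]):

- Every simulation of a tree contains a homomorphism.
- A tree of depth at most $d$ maps to $e$ iff it maps to the depth-$d$ unraveling of $e$.
- $e\preceq e'$ iff all these unravelings of $e$ map to $e'$.

### 5.1 Arbitrary, Most-Specific and Unique Fitting Tree CQs

**Theorem 5.1.** *If an arbitrary, most-specific or unique fitting tree CQ exists, then there is one of size $\exp_2(O(\lambda(n)))$.*

*Proof.* By Lemma 2.2, it suffices to show that an unraveling of $P$ of depth polynomial in $|P|$ and $n$ is a fitting of the required kind.

If a tree CQ fits, then $P\not\preceq e$ for each $e\in E^-$. Consider the set of pairs $(a,b)$ such that the depth-$d$ unraveling of $P$ at $a$ maps to $e$ at $b$. These sets decrease with $d$, and each determines the next. They are therefore constant from $d=|\mathrm{dom}(P)|\,|\mathrm{dom}(e)|$ on. So the unraveling of depth $|\mathrm{dom}(P)|\,\nu$ fits.

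For most-specific fittings, which include unique ones, we follow the idea of complete initial pieces from [9, 5]. Let $q$ be most-specific and of minimum size, and let $h\colon q\to P$. All deep enough unravelings of $P$ fit, so there is a simulation of $P$ in $q$. Its composition with $h$ contains an endomorphism of the core $q$. After composing $h$ with the inverse of this automorphism, the simulation relates $h(y)$ to $y$ for all $y$. Hence:

$(\dagger)$ Each variable $y$ has the unary labels of $h(y)$. For each $R$-neighbor $b$ of $h(y)$, some $R$-neighbor $z$ of $y$ satisfies $(P,b)\preceq(P,h(z))$.

Conversely, $(\dagger)$ implies that $\{(a,y)\mid(P,a)\preceq(P,h(y))\}$ is a simulation of $P$ in $q$.

Suppose that two edges on a path from the root have the same role and the same images of their upper and lower endpoints. Replace the subtree below the upper edge by the subtree below the lower edge. This preserves $h$ and $(\dagger)$, so it yields a smaller equivalent query, which is impossible. Thus $q$ has depth at most $2|P|$, and it is equivalent to the unraveling of $P$ of that depth. ∎

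### 5.2 Weakly Most-General Fitting Tree CQs

**Theorem 5.2.** *If a weakly most-general fitting tree CQ exists, then there is one of size $\exp_2(O(n))$.*

*Proof.* We adapt the proof of Theorem 3.3. Let $q$ be such a fitting of minimum size, and let $F\in\mathcal F(q)$. By Lemma 2.4(2), each unraveling of $F$ maps to a member of $\mathcal N$. One member $e_F$ serves infinitely many depths, so $F\preceq e_F$. Conversely, by Lemma 2.4(1), a fitting tree CQ with such simulations is weakly most-general among tree CQs. Inequality (1) holds as before, because the components are trees.

Let $g_F(u)$ now denote the set of elements that the simulation relates to $u$. Keep items (a)–(c) of the type of $y$. In item (d), for $F=F_C$, record:

- the set $g_F(y_f)$ for the parent fact $f$;
- the union of the sets $g_F(y_{f'})$ over the child facts $f'$;
- for each role $R$, the set of elements having an $R$-neighbor in *each* of these sets $g_F(y_{f'})$.

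There are still $2^{O(n)}$ types. Perform the same replacement as before. Only the lifts of the parent fact $R(z,y)$ that use a child copy need a new argument.

Let $u$ be any copy of $z$. In $F$ it is adjacent to all child copies of $y$. So every element of $g_F(u)$ has an $R$-neighbor in each of their sets, and every element of their union has an $R^-$-neighbor in $g_F(u)$. Since the types are equal, both statements also hold for the child copies of $y'$. These are exactly the simulation conditions for the new lifts. The bound follows as before. ∎

### 5.3 Bases of Most-General Fitting Tree CQs

**Theorem 5.3.** *If a basis of tree CQs exists, then there is one of size $\exp_3(O(\lambda(n)))$ whose members have size $\exp_2(O(\lambda(n)))$. The latter bound also applies to strongly most-general fitting tree CQs.*

*Proof.* Let $N$ be the disjoint union of the instances in $E^-$, and let $t|_d$ be the truncation of a rooted tree $t$ at depth $d$. Let $W_d$ be the set of triples $(a,b,c)\in\mathrm{dom}(P)\times\mathrm{dom}(N)^2$ such that, for all rooted trees $t$,
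$$t\to(P,a)\ \text{ and }\ t|_d\to(N,b)\quad\text{imply}\quad t\to(N,c).$$
Clearly $W_d\subseteq W_{d+1}$. We claim that $(a,b,c)\in W_{d+1}$ iff both of the following hold:

1. every unary label common to $a$ and $b$ holds at $c$;
2. for every role $R$ and all $R$-neighbors $a'$ of $a$ and $b'$ of $b$, some $R$-neighbor $c'$ of $c$ has $(a',b',c')\in W_d$.

For sufficiency, map each subtree of the root separately. One-node trees show that (1) is necessary. If (2) fails, choose a counterexample tree for each $c'$, glue these trees at their roots, and attach the result to a new root by $R$. This tree shows that $(a,b,c)\notin W_{d+1}$.

Thus each $W_d$ determines the next. All of them are therefore contained in $W_{d^*}$, where $d^*=|\mathrm{dom}(P)|\,|\mathrm{dom}(N)|^2+1$.

Let $d_0$ bound the depth of some basis. Write $a_0$ and $b_e$ for the distinguished values of $P$ and of $e\in E^-$. For each $e\in E^-$ there is an $e'\in E^-$ with $(a_0,b_e,b_{e'})\in W_{d_0}$. Otherwise, gluing counterexamples for all $e'$ gives a fitting tree $t$ with $t|_{d_0}\to e$. A member of the basis maps into $t|_{d_0}$ and hence to $e$, which is impossible.

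These triples lie in $W_{d^*}$. Consequently, whenever $t$ fits, so does $t|_{d^*}$. The members of a minimal basis are weakly most-general, so their cores have depth at most $d^*$. Lemmas 3.2 and 2.2 bound their size, and the rest follows as in Theorem 3.4. ∎

### 5.4 Lower Bounds

Theorems 3.6 and 3.8 cover the most-general notions. One construction covers the others.

**Theorem 5.4.** *Over a fixed schema, some collection of size $O(n)$ has a unique fitting tree CQ, and all its fitting tree CQs have size $\exp_2(\Omega(\lambda(n)))$.*

*Proof.* The positive examples are the $I_j$, rooted at $\mathsf{Start}$ and with $A,B$ true everywhere, and one further example $H$. It has elements $\alpha,\beta,\sigma$ and root $\alpha$. The label $A$ holds at $\alpha$ and $\sigma$, the label $B$ holds at $\beta$ and $\sigma$, and $\mathsf{Start}$ and $\mathsf{End}$ hold everywhere. For $a\in\Sigma$, all $a$-facts are present except $a(\alpha,\sigma)$ and $a(\beta,\sigma)$.

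The negative examples are the duals of the following grammar, where $Z$ is the start symbol and $a$ ranges over $\Sigma$:
$$\begin{aligned}
Z&\Rightarrow\mathsf{Start}\wedge A\wedge X\\
X&\Rightarrow\mathsf{End}\ \mid\ \exists a.\big(A\wedge X\wedge\exists a^-.(Y\wedge Y')\big)\wedge\exists a.\big(B\wedge X\wedge\exists a^-.(Y\wedge Y')\big)\\
Y&\Rightarrow A\wedge B\wedge\mathsf{End}\ \mid\ A\wedge B\wedge\exists a.Y\\
Y'&\Rightarrow A\wedge B\wedge\mathsf{Start}\ \mid\ A\wedge B\wedge\exists a^-.Y'.
\end{aligned}$$

If a derived tree maps to the labeled path $\Pi$, then the position of each node, which we call its *level*, determines the productions used there. So there is exactly one such tree $q$. It has a *main* binary tree of depth $M$. Each main variable at level $i\ge1$ also has an incoming edge from level $i-1$ of its own *side* copy of $\Pi$, on which $A$ and $B$ hold everywhere.

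Sending main variables to $\alpha$ or $\beta$ and side variables to $\sigma$ maps $q$ to $H$. Hence $\mathcal L_P=\{q\}$.

The elements of $P$ connected to its root are pairs $(i,u)$ of a level and an element of $H$. Relate $(i,\alpha)$ and $(i,\beta)$ to the main variables at level $i$ labeled $A$ and $B$, respectively. Relate every $(i,u)$ to all side variables at level $i$. This is a simulation of $P$ in $q$. From a main variable, a forward step is matched by a child, and a backward step is matched by entering the side copy. From a side variable, all steps are matched within its copy.

Every fitting tree CQ $t$ therefore satisfies $q\to t\to P\preceq q$, so $t\equiv q$. Every endomorphism of $q$ fixes the main variables, since the only successors of a main variable are its two differently labeled children. Hence $t$ has at least $2^M$ variables. ∎

This completes the proof of Theorem 1.2.

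## 6 Conclusion

For fixed schemas, the worst-case size of each kind of extremal fitting CQ and tree CQ is now known up to a constant factor in the topmost exponent. Two points remain. We have not determined the exact exponent for most-general UCQs. Also, our lower bounds for unique CQs and for tree CQs use several relations, and we do not know whether one binary relation suffices for them.

## A Long Paths in Direct Products (Theorem 2.3)

We build a reversible counter with one small instance, called a *cell*, for each digit. A cell with $O(m)$ facts stores a digit in base $m$. It is identified by two permutations of the same $m$ digit values.

#### Cells

Let $m$ be least with $(m!)^2\ge n$, so that $m=\Theta(\log n/\log\log n)$. For a large constant $\kappa$, put $r=\lfloor\sqrt{n/(\kappa m)}\rfloor$ and $K=r^2$. Choose distinct permutations $\tau_0,\dots,\tau_{r-1}$ of $\mathbb Z_m$.

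For $0\le i_1,i_2<r$, cell number $i_1+ri_2$ has the *name* $(\pi_1,\pi_2)=(\tau_{i_1},\tau_{i_2})$. Its states are the pairs $(x,y)\in\mathbb Z_m\times\{1,\dots,5\}$. An *operation* acts on all cells simultaneously, as a partial injection on the states of each. The operations are:

- the identity;
- $\mathsf{shift}$, which adds $1$ to $x$;
- $\pi_t$ and $\pi_t^{-1}$ for $t=1,2$, which apply the cell's own permutation or its inverse to $x$;
- $[g]$ for each 3-cycle $g\in S_5$, which applies $g$ to $y$ if $x=0$;
- $\mathsf{inc}$, which adds $1$ to $x$ if $y=2$;
- $\mathsf{zero}$, the identity on the states with $y\ne2$ or $x=0$;
- $\mathsf{nonzero}$, the identity on the states with $y\ne2$ or $x\ne0$.

The number of operations does not depend on $n$.

#### Selecting a cell

Let $\varphi$ be a condition on the name and on $x$. Say that $\varphi$ is *realized in length $\ell$* if, for each 3-cycle $g$, some word of $\ell$ total operations has the following effect in every cell and from every state. It restores $x$, applies $g$ to $y$ if $\varphi$ holds, and restores $y$ otherwise.

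1. The condition $x=a$ is realized by $\mathsf{shift}^{m-a}\,[g]\,\mathsf{shift}^{a}$.
2. The condition $\pi_t(x)=b$ is realized by placing the word for $x=b$ between $\pi_t$ and $\pi_t^{-1}$.
3. If $\varphi$ and $\psi$ are realized in lengths $\ell$ and $\ell'$, then $\varphi\wedge\psi$ is realized in length $2(\ell+\ell')$. Indeed, the commutator of two 3-cycles sharing exactly one point is a 3-cycle, so by conjugation every 3-cycle is a commutator of 3-cycles $g_1,g_2$. Concatenate the words for $(\varphi,g_1)$, $(\psi,g_2)$, $(\varphi,g_1^{-1})$ and $(\psi,g_2^{-1})$.
4. The condition $\pi_t(a)=b$, which does not involve $x$, is realized in length $O(m^2)$ by $(w\,\mathsf{shift})^m$, where $w$ is the word for $x=a\wedge\pi_t(x)=b$. Whatever its initial value, $x$ equals $a$ at the start of exactly one of the $m$ repetitions.

A balanced conjunction over all $a$ realizes $\pi_t=\tau_{i_t}$. One more conjunction realizes "this is cell $i_1+ri_2$". The resulting words have a common length $\ell=O(m^4)$. For each position there is a $t\in\{1,2\}$ such that, for fixed $g$, the operation at that position depends only on $i_t$.

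#### The program

There are three registers: $i_1$, $i_2$, and a direction $\mu\in\{+,-\}$. Write $i=i_1+ri_2$. The program is the following loop of $c=2\ell+3$ instructions.

1. *Select* ($\ell$ instructions). Apply $(1\,2\,3)$ to $y$ in cell $i$.
2. *Increment.* Apply $\mathsf{inc}$ if $\mu=+$, and the identity otherwise.
3. *Test.* Either apply $\mathsf{zero}$, or apply $\mathsf{nonzero}$ and reverse $\mu$.
4. *Deselect* ($\ell$ instructions). Apply $(1\,2\,3)^{-1}$ to $y$ in cell $i$.
5. *Move.* If $\mu=+$ and $i<K-1$, add $1$ to $i$. If $\mu=-$ and $i>0$, subtract $1$ from $i$. If $\mu=-$ and $i=0$, set $\mu=+$.

Each instruction is a union of boundedly many *cases*, where a case consists of one operation and one partial injection for each register. In steps 1 and 4 there is one case per operation, which restricts the relevant register $i_t$ to the values calling for that operation. Step 5 has five cases, since adding and subtracting each split according to whether $i_1$ wraps around.

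The *initial* configuration is at the first instruction, with $\mu=-$, $i=K-1$, and all cells in state $(0,1)$. The pointer $i$ first descends over the zero digits and turns around at cell $0$.

From cell $0$ with $\mu=+$, the program increments digits and moves up as long as they overflow. It turns at the first digit that does not overflow, and returns over zero digits to cell $0$. This adds $1$ to the base-$m$ number stored in the cells. In the $m^K$-th addition all digits overflow. The program then stops at step 5, with $\mu=+$, $i=K-1$, and all cells in state $(0,1)$. This is the *final* configuration.

At every configuration of this run, at most one case applies forwards and at most one applies backwards:

- In steps 1, 2 and 4, the case is determined by registers that the step does not change.
- In step 3, exactly one cell has $y=2$. Its digit is unchanged and determines the case.
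- In step 5, the five cases have pairwise disjoint domains and pairwise disjoint ranges.

Each case is injective. Moreover, $(\mu,i)=(-,K-1)$ is in no range of step 5, so the initial configuration has no predecessor. The run is therefore an entire connected component of the configuration graph.

#### The instances

Let $\Sigma$ consist of the pairs $(j,o)$ of a case number and an operation. For each cell, take the instance on its states in which $(j,o)$ is the graph of $o$.

For each register, take an instance on the pairs $(p,v)$, where $p\in\mathbb Z_c$ is an instruction number and $v$ is a register value. It has a $(j,o)$-edge from $(p,v)$ to $(p+1,v')$ if the $j$-th case of instruction $p$ has operation $o$ and sends $v$ to $v'$. In every instance, label the initial state $\mathsf{Start}$ and the final state $\mathsf{End}$.

In the component of the $\mathsf{Start}$ element of the product, the three instruction numbers agree, and the edges are exactly the applications of cases. This component is therefore the run described above.

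The cells have $O(Km)$ facts in total, which is at most $n/2$ for large $\kappa$. The registers have $O(rm^4)=o(n)$ facts. Finally, $K=\Theta(n/m)$, so
$$\log M\ \ge\ K\log m\ =\ \Theta\!\left(\frac{n\log m}{m}\right)\ =\ \Theta(\lambda(n)).\qquad\blacksquare$$

## B A Single Binary Relation (Theorem 3.9)

Let $e$ be a unary data example over our binary schema. Mark its distinguished value with a new unary relation. Then replace each unary fact $A(u)$ by a binary fact $A(u,u')$ with $u'$ fresh. Number the resulting relations $R_1,\dots,R_s$, where $s\ge2$. The digraph $e^*$ is obtained as follows.

- Replace each fact $R_j(u,v)$ by a new vertex, with a directed path of length $2j-1$ from $u$ to it and one of length $2j$ from $v$ to it.
- Attach to each element an outgoing directed path of length $2s+1$.

Only the elements start directed walks of length $2s+1$. Only the vertex of an $R_j$-fact is reached from elements by walks of both lengths $2j-1$ and $2j$. Hence every homomorphism $e^*\to e'^*$ restricts to a homomorphism $e\to e'$, and every homomorphism $e\to e'$ extends to one between the digraphs. The size grows linearly. Also, $e^*$ has at most one directed walk of length $2$ from any vertex to any other.

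If a grammar generates $\mathcal L$, then substituting these paths into its productions gives a grammar for $\{T^*\mid T\in\mathcal L\}$, up to equivalence. Lemma 2.5(2) thus gives a fixed digraph $N_{\mathcal L}$ to which a digraph maps iff no $T^*$ maps to that digraph.

#### Bounds involving $\lambda$

Encode the positive examples of Theorem 3.6, and use $N_{\mathcal L}$ as the only negative example. The trees $T^*$ with $T\in\mathcal L_P$ are pairwise incomparable and form a basis. If $q\equiv T^*$, then any composite $T^*\to q\to T^*$ restricts to the identity on $T$. So $q$ has at least as many variables as $T$. This gives Theorem 3.6.

For arbitrary and most-specific fittings, use instead the grammar $X\Rightarrow\mathsf{End}\mid\exists a.X$. Now $\mathcal L_P$ consists of one path $T$ of length $M$, and $T^*$ fits. For any fitting $q$, the composites from $T^*$ through $q$ to the positive examples restrict to a homomorphism $T\to P$. This homomorphism is injective, so $q$ has more than $M$ variables.

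#### Weakly most-general fittings

Let $\mathcal L$ be the set of codes, and put $e=(I_{\mathfrak A}\cup\{S(o,d)\},o)$ with $o$ new. Take no positive examples, and take the disjoint union of $N_{\mathcal L}$ and $e^*$ as the only negative example. A loop always fits.

For a code $T$, the query $T^*$ fits iff $T$ encodes a rejected tree. Every fitting CQ admits a homomorphism from some $T^*$. So the encodings of rejected trees are weakly most-general, and it remains to show that there are no others.

Let $q$ be a weakly most-general core. By Theorem 2.1(1) and Lemma 3.2, it is an oriented tree. Take a code $T$ with $T^*\to q$, and suppose that $T^*$ does not fit. Then $q\not\to T^*$. By Lemma 2.4, the only member $F$ of $\mathcal F(q)$ satisfies $T^*\to F$, and $F$ maps to the negative example.

Since $T^*\to q$, the tree $q$ has a directed path of length $4$. For each edge between two non-leaves of $q$, its lifts connect all copies of both endpoints. Each leaf is adjacent in $F$ to a copy of its neighbor. So $F$ is connected. As $T^*\to F$, it cannot map to $N_{\mathcal L}$, and we obtain $g\colon F\to e^*$.

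Let $z,y,z'$ be the three middle vertices of the path, in order. Some copy of $z$ has edges to all copies of $y$, and some copy of $z'$ has edges from all copies of $y$. Walks of length $2$ in $e^*$ are unique, so $g$ has the same value on all copies of $y$.

Send $y$ to this value. Send every other variable $v$ to $g(v_f)$, where $f$ is the first edge on the path from $v$ to $y$. Each edge $f$ of $q$ is then sent to the image of a lift other than $f^\flat$. So $q\to e^*$, a contradiction.

Hence $T^*$ fits and $q\equiv T^*$. Theorem 3.8 follows from Lemma 2.7 as before. ∎
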